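# Decentralized Control with Independent Transitions and Observations: A Short Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents that each see only part of a system are hard to control optimally. Goldman and Zilberstein showed that the finite-horizon problem drops from NEXP-complete to NP-complete when the agents' transitions and observations are independent and their observations jointly determine the state. This paper gives a short, self-contained proof of that result. The upper bound rests on one operation: all histories of an agent that reach the same local state at the same time are given the same, best, continuation. No belief states, dynamic programming, or theory of Markov decision processes are needed. We also prove the companion results on direct communication: the language of observations is optimal, and costly communication leaves the independent problem NP-complete.

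## 1. Introduction

Decentralized Markov decision processes (Dec-MDPs) describe teams that share a reward but act on private observations. Deciding whether a team can attain a given value over a finite horizon is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). In many applications, however, the agents interact only through the reward. Two rovers trying to meet, for example, may move and sense without disturbing each other.

The central result of Goldman and Zilberstein (2004), henceforth GZ, is that this case is NP-complete (their Lemma 4; see also Becker, Zilberstein, Lesser, & Goldman, 2004). Their proof first uses a chain of conditional independence statements to show that each agent knows its local state. It then computes belief states to show that the rest of the agent's history can be forgotten.

Later work reproved the second step. The shortest direct proof we know is by Dibangoye, Amato, and Doniec (2012). It is a backward induction over value functions and best responses. It identifies observations with local states and omits the proof that the agents' histories are independent. In related models, Mahajan (2013) and Sudhakara, Kartik, Jain, and Nayyar (2021) fix all agents but one, show that the remaining agent faces an MDP, and invoke the optimality of Markov policies in MDPs. The bilinear formulation of Petrik and Zilberstein (2009) relies on the linear programming theory of MDPs.

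Our proof replaces whole subtrees of a policy, moving forward in time. Each replacement is justified by one identity that holds for every policy, so no induction hypothesis about later decisions is needed. The only outside result we use is the NP-hardness of 3SAT.

The ingredients have precedents. Subtree replacement is the cut-and-paste argument behind Bellman's (1957) principle of optimality. Its closest relative in decentralized control is lossless clustering (Oliehoek, Spaan, Amato, & Whiteson, 2013), which merges histories that induce the same beliefs. The lower bound is due in substance to Papadimitriou and Tsitsiklis (1982, 1986), and we present it through the clause–variable game familiar from two-prover proofs (cf. Fortnow, Rompel, & Sipser, 1994). Treating communication as an action that ends a local plan follows Goldman and Zilberstein (2008). What we contribute is the shorter route to the known theorems.

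We set up the model in Section 2 and prove NP-completeness in Section 3. Section 4, which the main proof does not use, covers communication. It includes the result on languages that GZ state as their Theorem 1.

## 2. The Dec-MDP Model

There are $n$ agents, a finite state set $S$ with initial state $s^0$, finite action sets $A_i$, finite observation sets $\Omega_i$, and a horizon $T$. At each time $t=0,\dots,T-1$, with the system in state $s$:

- The agents choose $a=(a_1,\dots,a_n)$, and the system moves to $s'$ with probability $P(s'\mid s,a)$.
- The team earns $R_t(s,a,s')$. Dependence on $t$ accommodates a final bonus for reaching a goal.
- A tuple $o=(o_1,\dots,o_n)$ is drawn with probability $O(o\mid s,a,s')$, and agent $i$ sees $o_i$.

A *history* of agent $i$ is a sequence of its observations. A *local policy* $\delta_i$ maps histories of length less than $T$ to actions, and can be viewed as a tree. The *value* $V(\delta)$ of a joint policy $\delta=(\delta_1,\dots,\delta_n)$ is its expected total reward.

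**Definition 1 (Dec-MDP)** *The process is a Dec-MDP if there is a map $J$ such that $J(o)=s'$ whenever $O(o\mid s,a,s')>0$.*

**Definition 2 (Independent Transitions and Observations)** *Transitions and observations are independent if $S=S_1\times\dots\times S_n$ and*

$$P(s'\mid s,a)=\prod_i P_i(s_i'\mid s_i,a_i),\qquad O(o\mid s,a,s')=\prod_i O_i(o_i\mid s_i,a_i,s_i').$$

The reward is unrestricted. In the rover example, $s_i$ is the position of rover $i$, and the reward depends on both positions.

To *decide* a Dec-MDP is to determine whether some joint policy has value at least a given rational $K$. The functions $P,O,R$ are given as rational tables. The horizon is written in unary, as is implicit when GZ count $|S_i|T$ as polynomial.

## 3. Complexity Results

In this section the Dec-MDP has independent transitions and observations. We first check that each agent can read off its local state.

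**Lemma 1** *There are maps $L_i:\Omega_i\to S_i$ such that $L_i(o_i)=x'$ whenever $O_i(o_i\mid x,a_i,x')>0$.*

**Proof.** For each agent $j$, fix one local transition and an observation $o_j^*$ that has positive probability after it. Let $L_i(o_i)$ be the $i$th coordinate of $J(o_i,o^*_{-i})$. If $O_i(o_i\mid x,a_i,x')>0$, combine the transition $(x,a_i,x')$ with the fixed transitions of the other agents. The tuple $(o_i,o^*_{-i})$ has positive probability after this joint transition, so $L_i(o_i)=x'$. □

A history with last observation $o_i$ is said to *end in* $L_i(o_i)$. The empty history ends in $s_i^0$. A local policy is *Markov* if its action depends only on the length of the history and the state in which it ends. Such a policy is a table of $T|S_i|$ actions.

A rover that can reach the same cell at the same time by two routes faces the same future after both. It may as well continue in the same way, and the next lemma says just that.

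**Lemma 2** *Every joint policy can be replaced by a Markov joint policy of at least the same value.*

**Proof.** The *run* of an agent is its sequence of local states, actions and observations. By Definition 2, the probability of a tuple of runs is a product whose $i$th factor involves only run $i$ and $\delta_i$. So the runs are independent, and changing $\delta_i$ does not affect the other agents' runs.

Fix a time $t$, an agent $i$ and a state $x\in S_i$. Let $H$ be the set of that agent's histories of length $t$ that end in $x$, and let $\delta_i^h$ be the subtree of $\delta_i$ rooted at $h\in H$. For any policy tree $\gamma$ for the remaining $T-t$ steps, let $Q(\gamma)$ be the team's expected reward in those steps when agent $i$ is placed in $x$ at time $t$ and follows $\gamma$, while the others follow their policies from time $0$.

Conditioning on $h\in H$ puts agent $i$ in $x$ and says nothing about the other runs. Hence

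$$V(\delta)=C+\sum_{h\in H}\Pr(h)\,Q(\delta_i^h),$$

where $C$ accounts for the rewards earned before time $t$ or after a length-$t$ history outside $H$. None of $C$, $\Pr(h)$ and the function $Q$ depends on the subtrees $\delta_i^h$, $h\in H$.

Replace all these subtrees by a single $\gamma$ that maximizes $Q$. The value does not decrease, and agent $i$ now takes the same action throughout $H$. No action at any other history of length at most $t$ has changed. Doing this for every $(t,i,x)$, in increasing order of $t$, therefore yields a Markov joint policy. □

The proof also applies when the permitted actions depend on the time and the local state, as with GZ's NOP action. One maximizes $Q$ over the permitted trees.

**Theorem 1** *Deciding a Dec-MDP with independent transitions and observations is NP-complete. Hardness holds already for two agents with two and three actions, and $T=2$.*

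**Proof.** *Membership.* By Lemma 2 it suffices to guess one table per agent. Let $d^t(s)$ be the joint action that the tables prescribe in state $s$ at time $t$. Starting from the point mass $\mu^0$ at $s^0$, compute

$$\mu^{t+1}(s')=\sum_s\mu^t(s)P(s'\mid s,d^t(s)),\qquad V=\sum_{t,s,s'}\mu^t(s)P(s'\mid s,d^t(s))\,R_t(s,d^t(s),s'),$$

and accept if $V\ge K$. This takes polynomial time, since all denominators divide $D^{T+1}$, where $D$ is the product of the input denominators.

*Hardness.* Take a 3SAT formula and two agents that observe their own local states.

1. In the first step, whatever they do, agent 1 moves to a uniformly random variable $v$ and agent 2 to a uniformly random clause.
2. In the second step, agent 1 picks a truth value $b$ and moves to $(v,b)$. Agent 2 picks one of the three literals $\ell$ of its clause and moves to $\ell$. These states are absorbing.

A state $((v,b),\ell)$ is a *goal* unless setting $v=b$ makes $\ell$ false. Each action costs $1$ and arriving in a goal earns $1$, so the value is $\Pr(\text{goal})-4$.

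A joint policy amounts to a truth assignment together with a chosen literal in each clause. Every variable–clause pair has positive probability, so the value is at least $-3$ exactly when every chosen literal is true. Such a policy exists exactly when the formula is satisfiable. □

These instances have stationary rewards and are goal-oriented in the sense of GZ. Adding idle agents extends the hardness to every $n\ge2$.

## 4. Decentralized Control with Communication

We use GZ's model of joint exchange at constant cost. At each time $0<t<T$, after observing and before acting, any agent may *call* for an exchange. If at least one agent calls, all agents broadcast messages from a language $\Sigma$, and the team pays $c\ge0$ once. Otherwise nothing is heard. The agents know the time. We ignore exchanges after the last action, which cannot help.

Let $V^*_\Sigma$ be the optimal value with language $\Sigma$, and let $\Omega$ be the language of observations.

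**Definition 3 (Plan)** *A plan for time $\tau$ and state $s$ describes the team's behavior from $(\tau,s)$ until the next exchange. It maps each agent's observations since $\tau$ either to a call or to the action that the agent takes if nobody calls. No agent calls at time $\tau$ itself.*

### 4.1 The Choice of Language

The next result does not require independence. GZ argue for it by noting that the observations already reveal the current state. The proof below adds the remaining step, that messages about the past cannot help either.

**Theorem 2** *In a Dec-MDP with joint exchange at constant cost, $V^*_\Sigma\le V^*_\Omega$ for every $\Sigma$. The value $V^*_\Omega$ is attained by a policy whose messages are always the latest observations.*

**Proof.** Suppose that every exchange disclosed the entire joint history. Let $W(\tau,s)$ be the optimal value in that setting when the team is about to act at time $\tau$ in the commonly known state $s$. Messages are functions of the joint history, so $V^*_\Sigma\le W(0,s^0)$.

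For a plan $\varphi$ at $(\tau,s)$, let $U(\varphi)$ be the expectation of the following payoff: the reward until the next exchange or the horizon, plus $W(u,s')-c$ if that exchange occurs at time $u$ in state $s'$. Any policy follows some plan until its first exchange. Given the whole history up to that exchange, it then earns at most $W(u,s')$. Hence $W(\tau,s)\le U(\varphi_{\tau,s})$, where $\varphi_{\tau,s}$ is any plan maximizing $U$.

Now start with $\varphi_{0,s^0}$. At an exchange at time $\tau$, let the agents broadcast their latest observations $o$ and switch to $\varphi_{\tau,J(o)}$. By downward induction on $\tau$, this policy earns at least $U(\varphi_{\tau,s})\ge W(\tau,s)$ from every $(\tau,s)$. In particular, it earns at least $W(0,s^0)$ from the start. □

### 4.2 Complexity with Communication

We now fix the language $\Omega$ and include $c$ in the input.

**Theorem 3** *Deciding a Dec-MDP with independent transitions and observations and with joint exchange at constant cost is NP-complete. Hardness holds for goal-oriented instances and every fixed $c>0$.*

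**Proof.** *Membership.* Maximizing $U$ at $(\tau,s)$ is itself a problem without communication, started at $(\tau,s)$. Give each agent an extra action *call*, permitted after time $\tau$, that leads to an observable absorbing state $\dagger$. Define the reward at time $t$ in state $s'$ to be:

- $0$, if some agent is in $\dagger$;
- $W(t,s')-c$, if no agent is in $\dagger$ and some agent calls;
- the original reward, in all other cases.

This is a Dec-MDP with independent transitions and observations. Apart from irrelevant actions in $\dagger$, its joint policies are the plans, and their value is $U$. By Lemma 2, each $\varphi_{\tau,s}$ in the proof of Theorem 2 can be chosen Markov.

An optimal policy is therefore described by $nT|S|$ tables, one per agent and pair $(\tau,s)$. Under any such tables, the time of the last exchange, the state at that exchange and the current state form a time-dependent Markov chain on at most $T|S|^2$ states. We guess the tables and evaluate this chain, exchange costs included, as in Theorem 1.

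*Hardness.* In the instances of Theorem 1, the value becomes $\Pr(\text{goal})-4-c\Pr(\text{exchange})$. It is at least $-3$ exactly when the agents never communicate and always reach a goal. This is possible exactly when the formula is satisfiable. □

## 5. Discussion

Table 1 matches our statements with those of GZ.

| Statement | In GZ | Here |
|---|---|---|
| Each agent knows its local state | Lemma 1 | Lemma 1 |
| Markov policies are optimal | Corollary 1 | Lemma 2 |
| NP-completeness | Lemma 4 | Theorem 1 |
| Exchanging the latest observations is optimal | Theorem 1, Lemma 8 | Theorem 2 |
| NP-completeness with communication | Lemma 9, Corollary 5 | Theorem 3 |

Table 1: The results reproved in this paper.

The drop to NP uses two facts about an agent's history: it determines the agent's own state, and it carries no information about the other agents. Given these, histories that end in the same state at the same time can share a subtree, and the policy tree collapses to a table.

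With communication, our tables are indexed by the time of the last exchange as well as by the state revealed there. GZ's Corollary 4 does not list this time separately. Keeping it costs a factor of $T$ in size and does not affect the complexity class. We have not revisited GZ's results on the NEXP-complete and polynomial-time classes.
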